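# A Short Proof of the Tradeoff Between Robustness and Fairness, and Its Exact Range

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Ma, Wang and Liu [1] states that, on a mixture of two Gaussians, the variance of class-wise robust accuracy of the adversarially trained linear model increases with the training radius. Their argument, like those for related results, computes the optimal classifier in closed form. We give a proof that avoids this computation. The gap between the two class accuracies is the Gaussian mass of an interval, and optimality fixes the product of that interval's center and width. A larger radius makes the interval both wider and more central, so its mass grows. This proves the theorem for all parameters and radii when the model is tested at its training radius, and for every fixed testing radius when the class variances are equal. With a fixed testing radius and unequal variances, the published statement is false. For that case the same argument gives a counterexample and a necessary and sufficient condition.

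## 1 Introduction

Adversarial training (AT) can protect some classes much better than others [2]. Ma, Wang and Liu [1] measure this disparity by the variance of class-wise robust accuracy (VCRA). Their main result, which we call the *tradeoff theorem* [1, Theorem 5.5], concerns two Gaussian classes with standard deviations $\sigma_-\ge\sigma_+$. It asserts that the VCRA of the optimal robust linear classifier is increasing in the training radius.

The proof in [1] first borrows an argument from [2] to show that all weights are equal. It then solves for the intercept, treating equal and unequal variances separately. The monotonicity of the resulting expressions is left to the reader. This suggests a question:

> Can the tradeoff be read directly from the optimality conditions, without solving them?

It can, but the statement needs care because it has two readings. The definitions that it invokes [1, Equation (7) and Definition 5.4] use one symbol for the radius, so that training and testing radii are *matched*. Its proof and discussion hold the testing radius *fixed*. We treat both readings. Under the second, no proof of the unrestricted statement can exist, and we determine when it holds. Our contributions are as follows:

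- We prove the tradeoff theorem for matched radii without computing the weights or the intercept. The proof solves no quadratic equation and handles equal and unequal variances together.
- With a few more lines, we obtain the behavior of VCRA at a fixed testing radius. For equal variances it is always increasing.
- For unequal variances and a fixed testing radius, we give the exact condition for the theorem to hold. It can fail even for balanced classes in one dimension.

## 2 Related Work

**Robust fairness.** For balanced classes with unequal variances, Xu et al. [2] show that AT moves the intercept in favor of the class with smaller variance. Tran et al. [3] prove a similar monotonicity in one dimension. Hu et al. [4] study the disparity of standard accuracy for imbalanced classes with a common covariance. The closest result to ours is due to Lee et al. [5, Theorem 2]. For balanced classes, they write the gap as the Gaussian mass of an interval whose endpoints are given by radicals, and show that it decreases with the distance between the classes. This yields the balanced case of the matched tradeoff on their range of radii. All of these works start from explicit formulas for the optimum. We use only two relations between the center and the width of the interval.

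**Linear classifiers for Gaussian classes.** Our ingredients are standard. The dual-norm formula for robust accuracy appears, for example, in [4, 6]. Factoring the log-likelihood ratio into the sum and difference of two normal scores is classical in signal detection theory [7]. The second-order condition is used to select the correct threshold in [8]. We derive everything we need, so none of these results is assumed.

## 3 Notation and Definition

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\mathbf 1\in\mathbb R^d$ be the all-ones vector.

**Mixture Gaussian distribution.** Fix $\mu_\pm,\sigma_\pm>0$ and $\alpha\in(0,1)$. With probability $\alpha$ we draw $y=+1$ and $x\sim\mathcal N(\mu_+\mathbf 1,\sigma_+^2I)$. Otherwise $y=-1$ and $x\sim\mathcal N(-\mu_-\mathbf 1,\sigma_-^2I)$. Put

$$\mu=\frac{\mu_++\mu_-}{2},\quad s=\frac{\sigma_-+\sigma_+}{2},\quad \delta=\frac{\sigma_--\sigma_+}{2},\quad \lambda=\frac{\delta}{\sigma_+\sigma_-},\quad k=\log\frac{\alpha\sigma_-}{(1-\alpha)\sigma_+}.$$

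Unless stated otherwise, we make the assumptions of [1]:

$$\delta\ge0,\qquad k>0.$$

The second is the assumption in [1] that its constant $K=dk$ is positive.

**Adversarial training.** For $f(x)=\operatorname{sign}(\langle w,x\rangle+b)$, the class-wise and average robust accuracies at radius $t\ge0$ are

$$p_\pm(f,t)=\mathbb P\big(f(z)=y\text{ whenever }\|z-x\|_\infty\le t\ \big|\ y=\pm1\big),$$

$$A_t(f)=\alpha\,p_+(f,t)+(1-\alpha)\,p_-(f,t).$$

We write $\epsilon$ for the training radius and $\tau$ for the testing radius. For each $\epsilon\ge0$, let $f_\epsilon$ be any linear classifier maximizing $A_\epsilon$. Thus $f_0$ is the naturally trained model. The constant classifiers, which have $w=0$, are allowed.

**Robust fairness.** The signed gap and the VCRA, which is the variance of the two class accuracies, are

$$G(\epsilon,\tau)=p_+(f_\epsilon,\tau)-p_-(f_\epsilon,\tau),\qquad V(\epsilon,\tau)=\tfrac14\,G(\epsilon,\tau)^2 .$$

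We call $V$ *increasing* in $\epsilon$ if it increases strictly until it reaches its largest possible value $1/4$, if it ever does, and then stays there.

## 4 Numerical Exploration

One example shows why the two readings must be separated. Take

$$d=1,\qquad\alpha=\tfrac12,\qquad\mu_+=\mu_-=4,\qquad\sigma_+=1,\qquad\sigma_-=3,\qquad\tau=3.\tag{1}$$

For $0\le\epsilon\le3$, all assumptions of [1] hold, including $\epsilon\le\tau$.

Table 1: Rounded accuracies and VCRA for the parameters in (1).

| $\epsilon$ | $p_+(f_\epsilon,3)$ | $p_-(f_\epsilon,3)$ | fixed: $V(\epsilon,3)$ | matched: $V(\epsilon,\epsilon)$ |
|---|---|---|---|---|
| 0 | 0.27 | 0.81 | 0.072 | 0.0001 |
| 1 | 0.50 | 0.75 | 0.016 | 0.001 |
| 2 | 0.75 | 0.67 | 0.002 | 0.007 |
| 3 | 0.93 | 0.57 | 0.033 | 0.033 |

The matched VCRA increases. At the fixed radius, $p_+$ rises and $p_-$ falls, as asserted in [1]. However, $p_+$ starts *below* $p_-$, so the squared gap first decreases. The last step of the proof in [1] overlooks this possibility. The next section makes these observations rigorous, without relying on the table.

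## 5 Theoretical Analysis

### 5.1 Adversarially Trained Linear Model

Define

$$r(\epsilon)=\max_{\|w\|_2=1}\big(\mu\langle w,\mathbf 1\rangle-\epsilon\|w\|_1\big).$$

This function is strictly decreasing, because $\|w\|_1\ge1$ on the unit sphere.

**Lemma 5.1.** *Suppose that $f_\epsilon$ is nonconstant, and define $m=m_\epsilon$ and $h=h_\epsilon$ by $p_\pm(f_\epsilon,\epsilon)=\Phi(m\pm h)$. Then $m,h>0$ and*

$$2mh=k,\qquad sm-\delta h=r(\epsilon).\tag{2}$$

*Consequently, over such radii, $m_\epsilon$ strictly decreases and $h_\epsilon$ strictly increases.*

The proof is in Appendix A.1. Since $G(\epsilon,\epsilon)$ is the Gaussian mass of $[m-h,m+h]$, the lemma explains the tradeoff: stronger training widens this interval and moves its center toward the mode.

### 5.2 Tradeoff between Robustness and Fairness

Let $J$ be the set of $\epsilon\in[0,\mu)$ for which $f_\epsilon$ is nonconstant.

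**Theorem 5.2 (Tradeoff theorem).**

*(a) The matched variance $V(\epsilon,\epsilon)$ is increasing on $[0,\infty)$.*

*(b) Fix $\tau\ge0$. On $J$, the accuracy $p_+(f_\epsilon,\tau)$ strictly increases, $p_-(f_\epsilon,\tau)$ strictly decreases, and $G(\epsilon,\tau)$ has the sign of*

$$h_\epsilon-\lambda\sqrt d\,(\tau-\epsilon).\tag{3}$$

*Hence $V(\epsilon,\tau)$ strictly decreases on the part of $J$ where (3) is nonpositive, and strictly increases on the part where (3) is nonnegative.*

*(c) If $\sigma_+=\sigma_-$, then $V(\epsilon,\tau)$ is increasing on $[0,\infty)$ for every fixed $\tau\ge0$.*

The proof is in Appendix A.2. Taking $\tau=0$ in (b) shows that the disparity of standard accuracy increases on $[0,\mu)$. Part (c) gives $V(\epsilon,\tau)\ge V(0,\tau)$, which is the inequality of [1, Theorem 5.7] without its restrictions on the two radii.

The range $\epsilon<\mu$ in (b) is implicit in [1], whose formulas use equal weights. Larger radii are discussed after the proof.

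The sign of $k$ is not essential for (a) and (c).

**Proposition 5.3.** *If $\delta\ge0$ and $k\le0$, then parts (a) and (c) hold with "nondecreasing" in place of "increasing".*

The proof is in Appendix B. Since the two classes can be exchanged, the matched VCRA is nondecreasing for every distribution in Section 3.

### 5.3 Exact Range at a Fixed Testing Radius

**Theorem 5.4.** *Fix $\tau>0$. Suppose that $f_\epsilon$ is nonconstant for some $\epsilon>0$, which is automatic if $\alpha\ge1/2$. Then $V(\epsilon,\tau)$ is increasing on $[0,\tau]\cap[0,\mu)$ if and only if*

$$sk\ \ge\ 2d\lambda\tau(\mu+\delta\lambda\tau).\tag{4}$$

*For the parameters in (1), $V(\epsilon,3)$ is strictly decreasing on $[0,3/2]$.*

The proof is in Appendix A.3. In the excluded case, $V=1/4$ for all $\epsilon>0$ and there is nothing to prove.

Condition (4) always holds for equal variances. If $\sigma_->\sigma_+$ and the other parameters are fixed, it fails for all large $d$. The reason is visible in (3). The part of the attack that was not anticipated in training costs the narrower class more standard deviations, and this can reverse the order of the two classes.

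## 6 Conclusion

The tradeoff theorem follows from the two relations in (2), with no formula for the optimal intercept. It holds in full for matched radii and for equal variances. For unequal variances and a fixed testing radius, it requires condition (4). These results concern the Gaussian model only and do not bear on the neural network experiments in [1].

## A Proofs

Sections A.1 and A.2 contain the entire proof of the tradeoff theorem.

### A.1 Adversarially Trained Linear Model

Normalize a nonconstant classifier so that $\|w\|_2=1$. The worst perturbation of radius $t$ lowers the margin $y(\langle w,x\rangle+b)$ by $t\|w\|_1$. Given $y=\pm1$, this margin is Gaussian with variance $\sigma_\pm^2$. Therefore $p_+(f,t)=\Phi(u)$ and $p_-(f,t)=\Phi(v)$, where

$$\sigma_+u=\mu_+\langle w,\mathbf 1\rangle-t\|w\|_1+b,\qquad \sigma_-v=\mu_-\langle w,\mathbf 1\rangle-t\|w\|_1-b.\tag{5}$$

The limits $b=\pm\infty$ give the constant classifiers, so a maximizer $f_\epsilon$ exists by compactness.

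*Proof of Lemma 5.1.* Take $t=\epsilon$, and write $u=m+h$ and $v=m-h$. Adding the equations in (5) gives

$$sm-\delta h=\mu\langle w,\mathbf 1\rangle-\epsilon\|w\|_1 .$$

An optimal $w$ maximizes the right side. Otherwise we could choose a better $w$ and adjust $b$ to keep $u$ fixed, which would increase $v$. Hence $sm-\delta h=r(\epsilon)$.

Now vary $b$. Since $(u^2-v^2)/2=2mh$,

$$\partial_bA_\epsilon=\frac{\alpha\varphi(u)}{\sigma_+}-\frac{(1-\alpha)\varphi(v)}{\sigma_-}=\frac{(1-\alpha)\varphi(v)}{\sigma_-}\big(e^{k-2mh}-1\big).$$

At a maximum, $\partial_bA_\epsilon=0$ and $\partial_b^2A_\epsilon\le0$. These conditions say that

$$2mh=k,\qquad 0\le\partial_b(2mh)=\frac u{\sigma_+}+\frac v{\sigma_-}=\frac{2(sm+\delta h)}{\sigma_+\sigma_-}.\tag{6}$$

By the first, $m$ and $h$ are nonzero and have the same sign. By the second, that sign is positive.

Finally, $r(\epsilon)=sm-\delta k/(2m)$, and the right side is strictly increasing in $m>0$. As $\epsilon$ grows, $r(\epsilon)$ strictly decreases. So $m$ strictly decreases and $h=k/(2m)$ strictly increases. $\square$

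### A.2 Tradeoff between Robustness and Fairness

*Proof of Theorem 5.2.* Constant classifiers have variance $1/4$, and all others have smaller variance. By (5), $A_t(f)$ strictly decreases in $t$ for nonconstant $f$, while it does not depend on $t$ for constant $f$. So once $f_\epsilon$ is constant, every maximizer at a larger radius is constant. It therefore suffices to consider the radii at which $f_\epsilon$ is nonconstant.

(a) We have $G(\epsilon,\epsilon)=\Phi(m+h)-\Phi(m-h)>0$. For $m,h>0$, this expression strictly increases in $h$. It strictly decreases in $m$, because $\varphi(m+h)<\varphi(m-h)$. Lemma 5.1 gives the claim.

(b) For $\epsilon<\mu$ and a unit vector $w$, the Cauchy–Schwarz inequality gives

$$\mu\langle w,\mathbf 1\rangle-\epsilon\|w\|_1\le(\mu-\epsilon)\langle w,\mathbf 1\rangle\le(\mu-\epsilon)\sqrt d,$$

with equality throughout exactly when $w=\mathbf 1/\sqrt d$. Thus $r(\epsilon)=\sqrt d(\mu-\epsilon)$, and $f_\epsilon$ has this same weight vector for all $\epsilon\in J$. Subtracting the equations in (5) gives

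$$b=sh-\delta m-\tfrac12\sqrt d\,(\mu_+-\mu_-),$$

which strictly increases with $\epsilon$ by Lemma 5.1. By (5) with $t=\tau$, the accuracy $p_+$ strictly increases and $p_-$ strictly decreases. Hence $G(\epsilon,\tau)$ strictly increases.

At radius $\tau$, the two scores in (5) are

$$m+h-\frac{\sqrt d(\tau-\epsilon)}{\sigma_+}\qquad\text{and}\qquad m-h-\frac{\sqrt d(\tau-\epsilon)}{\sigma_-}.$$

Their difference is twice (3), which therefore has the sign of $G$. The claim about $V=G^2/4$ follows.

(c) If $\delta=0$, then $r(\epsilon)=sm>0$. This forces $\epsilon<\mu$, because $\langle w,\mathbf 1\rangle\le\|w\|_1$. So (b) applies, and (3) equals $h_\epsilon>0$. $\square$

**Remark (large radii).** For $\epsilon>\mu$ we have $\mu\langle w,\mathbf 1\rangle-\epsilon\|w\|_1\le(\mu-\epsilon)\|w\|_1\le\mu-\epsilon$, with equality exactly at the standard basis vectors. Part (b) and its proof therefore also apply to nonconstant maximizers on $(\mu,\infty)$, with $\sqrt d$ replaced by $1$. At $\epsilon=\mu$ all nonnegative unit vectors tie, so $V(\mu,\tau)$ can depend on the choice of maximizer.

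### A.3 Exact Range at a Fixed Testing Radius

*Proof of Theorem 5.4.* By hypothesis and the first paragraph of A.2, $J$ is an interval of positive length containing $0$. Eliminating $m$ from (2) shows that, on $J$, $h_\epsilon$ is the positive solution of

$$2h\big(\sqrt d(\mu-\epsilon)+\delta h\big)=sk.\tag{7}$$

The left side is continuous in $(h,\epsilon)$ and strictly increasing in $h\ge0$. Hence $h_\epsilon$ is continuous, and (4) is equivalent to $h_0\ge\lambda\sqrt d\,\tau$.

If this inequality holds, then (3) is nonnegative throughout $J$, so $V$ is increasing on $[0,\mu)$. If it fails, then (3) is negative near $\epsilon=0$, so $V$ strictly decreases there.

Next we check that $\alpha\ge1/2$ implies $J=[0,\mu)$. Fix $\epsilon<\mu$ and $w=\mathbf 1/\sqrt d$, and let $b\to+\infty$ in (5). Then $h\to\infty$ and $2mh=2h(r(\epsilon)+\delta h)/s\to\infty$. By the formula for $\partial_bA_\epsilon$, the accuracy eventually decreases strictly to its limit $\alpha$. It therefore exceeds $\alpha$, the accuracy of the best constant classifier, at some finite $b$.

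For the parameters in (1), we have $s=2$, $\delta=1$, $\lambda=1/3$ and $k=\log3$. At $\epsilon=3/2$, equation (7) reads $h(5/2+h)=\log3$. Since $\log3<3/2$, we get $h<1/2=\lambda(\tau-\epsilon)$. Thus (3) is negative at $3/2$, and hence on all of $[0,3/2]$. Theorem 5.2(b) completes the proof. $\square$

## B Removing the Assumption $k>0$

*Proof of Proposition 5.3.* The treatment of constant classifiers, the identity $sm-\delta h=r(\epsilon)$ and the conditions (6) do not use the sign of $k$.

First let $\epsilon<\mu$ with $f_\epsilon$ nonconstant, so that $r=\sqrt d(\mu-\epsilon)>0$. We have $(sm+\delta h)^2=r^2+2s\delta k$ and $sm+\delta h\ge0$. Therefore

$$2sm=r+\sqrt{r^2+2s\delta k}.$$

Thus $m$ is positive and decreasing in $\epsilon$, and $|h|=|k|/(2m)$ is nondecreasing. As in part (a), $|G(\epsilon,\epsilon)|=\Phi(m+|h|)-\Phi(m-|h|)$ is nondecreasing. If $\delta=0$, then $|G(\epsilon,\tau)|=\Phi(q+|h|)-\Phi(q-|h|)$ with $q=\sqrt d(\mu-\tau)/s$, and this is also nondecreasing.

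Now let $\epsilon\ge\mu$. Every nonconstant classifier satisfies $\sigma_+u+\sigma_-v\le2r(\epsilon)\le0$. Since $k\le0$ and $\sigma_+\le\sigma_-$,

$$\frac{\alpha}{\sigma_+}\varphi\Big(\frac z{\sigma_+}\Big)\le\frac{1-\alpha}{\sigma_-}\varphi\Big(\frac z{\sigma_-}\Big)\qquad\text{for all }z\in\mathbb R.$$

Integrating over $z\le\sigma_+u$ gives

$$\alpha\Phi(u)\le(1-\alpha)\Phi(\sigma_+u/\sigma_-)\le(1-\alpha)\Phi(-v).$$

So $A_\epsilon\le1-\alpha$, and the inequality is strict unless $k=\delta=0$ and $\epsilon=\mu$. Apart from that case, $f_\epsilon$ is constant and $V=1/4$.

Finally, if $k=\delta=0$, then $\alpha=1/2$. For $\epsilon<\mu$, the classifier with $w=\mathbf 1/\sqrt d$ and $u=v>0$ beats both constants. Hence $f_\epsilon$ is nonconstant, $h=0$ and $V=0$. Since $V=1/4$ for $\epsilon>\mu$, any value at $\epsilon=\mu$ preserves monotonicity. $\square$
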